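\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dv}{\,\|\,}
\newcommand{\eps}{\epsilon}

\title{The EM reaction network can follow any polynomial flow,\\ almost as fast as $\sqrt{t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viswa Virinchi, Behera and Gopalkrishnan turned the EM algorithm into a mass-action reaction network along which a relative entropy decreases. We ask how much motion this decrease leaves room for. We show that the estimates computed by the network can follow any polynomial flow in a trapping region forever, while all concentrations stay bounded and the relative entropy tends to its global infimum. The flow can be run on a clock $t^\gamma$ with $\gamma$ arbitrarily close to $1/2$. This exponent is sharp, because every bounded solution travels a distance $o(\sqrt t)$ by time $t$. The construction uses the standard rates of the scheme and a hidden variable with five values. On the clock $\log t$ three hidden values are enough, and every bounded orbit can be reproduced with vanishing error. With two hidden values every bounded solution converges. In particular the convergence theorem stated for the scheme fails on an open set of initial conditions, even among bounded solutions.
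\end{abstract}

\section{Introduction}
The EM algorithm~\cite{DLR} fits a model to incomplete data by alternately improving a guess $x$ for the complete data and a parameter $\theta$. Both steps lower a relative entropy $D(x\dv y(\theta))$, where $y(\theta)$ is the prediction of the model~\cite{Amari}. Viswa Virinchi, Behera and Gopalkrishnan~\cite{VBG} found a reaction network in which the coordinates of $x$ and $\theta$ are concentrations and the two steps run at the same time. They proved that $D$ decreases along its solutions, and proposed it as a way for a cell to infer its environment. The answer is to be read from the concentrations once they have settled. The following example suggests that this may take a long time.

\begin{example}\label{ex:die}
A die has three faces $X_1,X_2,X_3$ with expected counts $y(\theta)=(1,\theta^2,\theta)$. Only the total $x_1+x_2+x_3=1/2$ is reported, so the best fit is $\theta=0$. If we let $X_2$ interconvert with each of the other faces, the scheme of \cite{VBG} gives
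\begin{align*}
X_2&\to X_2+2\theta & 2\theta&\to0 & X_2&\to X_1 & X_1+2\theta&\to X_2+2\theta\\
X_3&\to X_3+\theta & \theta&\to0 & X_2&\to X_3 & X_3+\theta&\to X_2+\theta
\end{align*}
with all rates equal to $1$. To lower $D$ the network has to turn $X_3$ into $X_1$, and the only route is through $X_2$, which is much rarer than either. Informally, for small $x_3$ the fast reactions make $\theta\approx x_3$ and $x_2\approx\frac34\theta^2$, and then $\dot x_3=x_2-\theta x_3\approx-\frac14x_3^2$. So $X_2$ is a gate through which $X_3$ drains like $1/t$. The integral of $x_3$ diverges, so this vanishing species could have an unbounded cumulative effect on any parameter that it pulls on.
\end{example}

This leads to our question. \emph{What can the concentrations of an EM network do while $D$ approaches its infimum, and how fast can they do it?}

Theorem~12 of \cite{VBG} (arXiv numbering) asserts that they converge. Its proof infers the existence of a limit from the monotonicity of $D$, which is not enough. The assertion can fail for the simple reason that the best fit lies at infinity (Note~\ref{note:unbounded}). We are interested in bounded solutions, and there the answer is that they can do almost anything.

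Given a polynomial vector field $v$ with a trapping region, we construct a statistical model whose EM network has parameter species $\phi=(\phi_1,\dots,\phi_d)$ that follow the flow of $v$ for all time (Theorem~\ref{thm:main}). Time $t$ in the network corresponds to a time proportional to $t^{1/2-1/(2N)}$ in the flow, where $N\ge2$ is any integer. Meanwhile $D$ tends to its global infimum. Taking $v$ with a limit cycle, we get an open set of initial conditions, with the data free to vary, from which the estimate makes nearly $\sqrt t$ revolutions by time $t$ (Corollary~\ref{cor:wind}). No bounded solution of any EM network can make on the order of $\sqrt t$ such revolutions (Theorem~\ref{thm:speed}).

These models are of the classical kind, in which the outcomes are grouped into classes and only the total of each class is seen. We choose the model and a lattice basis, and the scheme of \cite{VBG} then dictates all reactions and rates. The classes have at most five outcomes. With at most three outcomes per class the network can still follow $v$ on the clock $\log t$, and it can then reproduce any prescribed bounded orbit with error tending to zero (Theorem~\ref{thm:orbit}). So the limit set of any bounded orbit of a polynomial system, the Lorenz system for instance, is up to translation the limit set of a chemical EM estimate. With at most two outcomes per class, bounded solutions converge (Theorem~\ref{thm:conv}).

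The construction has three parts. Some classes make the set of best fits into the graph of a chosen function of $\phi$. A small amount of a memory species selects a point on this graph. Finally a larger amount of a fuel species drains through the memory, by way of two gates as in Example~\ref{ex:die}, and the widths of these gates depend on the selected point. A memory of size $\eps^N$ is cheap to rewrite when the fuel has size $\eps$, and this is what makes the clock fast.

\section{Preliminaries}
\textbf{Notation:} For a vector $u$, we write $u^+$ and $u^-$ for its positive and negative parts, $|u|$ for its Euclidean norm, and $\theta^u=\prod_i\theta_i^{u_i}$. The $j$'th unit vector is $\mathbf 1_j$. For positive vectors or scalars, $D(x\dv y)=\sum_j\big(x_j\log(x_j/y_j)-x_j+y_j\big)\ge0$. We write $p\lesssim q$ if $p\le Cq$ for a positive constant $C$, and $p\asymp q$ if $p\lesssim q\lesssim p$.

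\subsection{EM Reaction Networks}
A \textbf{model} consists of outcomes $j=1,\dots,n$, parameters $\theta\in\RR^m_{>0}$, and \textbf{weights} $y_j(\theta)=c_j\theta^{a_j}$. Here $c_j>0$, and $a_j\in\mathbb Z^m_{\ge0}$ is the $j$'th column of a matrix $A$. Constant weights are allowed. The data are $s=\SM x$ for an integer matrix $\SM$. Fix a finite set $\mathcal B\subset\mathbb Z^n$ that spans $\ker\SM$. In \cite{VBG} this set is a basis of the lattice $\ker\SM\cap\mathbb Z^n$.

\begin{definition}
The \textbf{EM network} has species $X_1,\dots,X_n,\theta_1,\dots,\theta_m$ and the following reactions, for each outcome $j$ and each $b\in\mathcal B$:
\begin{align*}
X_j&\xrightarrow{1}X_j+a_j\cdot\theta, & b^+\cdot X+(Ab)^-\cdot\theta&\xrightarrow{1}b^-\cdot X+(Ab)^-\cdot\theta,\\
a_j\cdot\theta&\xrightarrow{c_j}0, & b^-\cdot X+(Ab)^+\cdot\theta&\xrightarrow{c^b}b^+\cdot X+(Ab)^+\cdot\theta.
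\end{align*}
\end{definition}
These rates and catalysts are the ``special choice'' of \cite[Section~3.3]{VBG}. Put $J_b^+=x^{b^+}\theta^{(Ab)^-}$ and $J_b^-=c^bx^{b^-}\theta^{(Ab)^+}$. The mass-action equations are
\begin{equation}\label{eq:ode}
\dot\theta=A(x-y(\theta)),\qquad \dot x=-\sum_{b\in\mathcal B}(J_b^+-J_b^-)\,b .
\end{equation}
They preserve positivity and conserve $s$. We call $(x,\theta)$ a \textbf{state}, abbreviate $D(x\dv y(\theta))$ to $D$, and call $\rho_j=x_j/y_j$ the \textbf{ratio} of outcome $j$.

\begin{note}\label{note:grad}
We have $\dot\theta_i=-\theta_i\,\partial D/\partial\theta_i$ and $\log(J_b^+/J_b^-)=b\cdot\nabla_xD$. This gives the dissipation identity of \cite{VBG}:
\begin{equation}\label{eq:diss}
\Pi:=-\dot D=\sum_i\frac{\dot\theta_i^2}{\theta_i}+\sum_{b\in\mathcal B}(J_b^+-J_b^-)\log\frac{J_b^+}{J_b^-}\ \ge 0 .
\end{equation}
It also shows that \eqref{eq:ode} is a gradient flow, as for detailed balanced systems~\cite{Mielke}. Let $m_b$ be the logarithmic mean of $J_b^+$ and $J_b^-$. The velocity is $-\Lambda\nabla D$, where $\Lambda$ has $x$-block $\sum_bm_bbb^\top$ and $\theta$-block $\operatorname{diag}(\theta)$. In any smooth coordinates on the positive states with given $s$, the velocity again has the form $-\Lambda\nabla D$, and $\Lambda$ is now continuous and positive definite.
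\end{note}

\subsection{Hidden Variables}
\begin{definition}
In a \textbf{hidden-variable model} the outcomes are partitioned into \textbf{classes} $I$, and the data are the \textbf{counts} $s_I=\sum_{j\in I}x_j>0$. We choose a connected graph on each class and orient its edges, and $\mathcal B$ has one vector $\mathbf 1_j-\mathbf 1_k$ for each edge $jk$. The resulting EM network is a \textbf{tree network} if all these graphs are trees, and is \textbf{complete} if they are all complete graphs.
\end{definition}
The size of a class is the number of values of the hidden variable that are consistent with one observation. In a tree network $\mathcal B$ is a lattice basis, so tree networks are instances of the scheme exactly as stated in \cite{VBG}.

\begin{note}\label{note:split}
Put $Y_I=\sum_{j\in I}y_j$, and $\hat x_j=s_Iy_j/Y_I$ for $j\in I$. Then
\[
D=\ell(\theta)+D(x\dv\hat x),\qquad\text{where }\ \ell(\theta)=\sum_ID(s_I\dv Y_I).
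\]
Up to a constant, $\ell$ is the negative log-likelihood of independent Poisson counts with means $Y_I$.
\end{note}

\begin{note}\label{note:flux}
For $b=\mathbf 1_j-\mathbf 1_k$ we have $J_b^+=w_bx_jy_k$ and $J_b^-=w_bx_ky_j$, where $1/w_b=c_k\theta^{\min(a_j,a_k)}$ and the minimum is taken coordinatewise. If the monomial $y_k$ divides $y_j$, then $w_b=1/y_k$, and the net flux from $X_k$ to $X_j$ is $y_j\rho_k-x_j$. We always orient such an edge in this way.
\end{note}

\section{Main}
\subsection{EM networks obey a square-root speed limit}
We begin with the easy half of the answer, which holds for every $\SM$ and $\mathcal B$.

\begin{theorem}\label{thm:speed}
Along every bounded positive solution of an EM network, $|(\dot x,\dot\theta)|^2\lesssim\Pi$. The length of the solution on $[0,t]$ is $o(\sqrt t)$.
\end{theorem}
\begin{proof}
For $p,q>0$ we have $(p-q)^2\le\max(p,q)(p-q)\log(p/q)$. Since $\theta$ and the $J_b^\pm$ are bounded, the first claim follows from \eqref{eq:ode} and \eqref{eq:diss}. Since $D\ge0$, the integral of $\Pi$ is finite. By Cauchy--Schwarz the length on $[T,t]$ is at most a constant times $\sqrt t\,(\int_T^\infty\Pi)^{1/2}$. Divide by $\sqrt t$, let $t\to\infty$, and then let $T\to\infty$.
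\end{proof}

\subsection{EM networks evaluate polynomials}
\textbf{Arithmetic Scheme:} Fix a compact box $\Omega\subset\RR^d_{>0}$ and polynomials $B_1,\dots,B_d$ that are positive on $\Omega$. We build a hidden-variable model, called the \textbf{core}, together with a vector $s^0$ of nominal counts. Start with parameters $\phi_1,\dots,\phi_d$ and no outcomes. Each step adds one parameter $\omega$ and one class $I$, in such a way that the equation $Y_I=s^0_I$ of exact fit determines $\omega$ from the earlier parameters. There are two kinds of step.
\begin{enumerate}
\item[(a)] The class has one outcome, of weight $\omega\phi_i$, and nominal count $1$. At exact fit, $\omega=1/\phi_i$.
\item[(b)] The class has nominal count $k$ and outcomes of weights $\omega,m_1,m_2$. Here $m_1,m_2$ are monomials in earlier parameters with positive coefficients, and $m_2$ may be absent. At exact fit, $\omega=k-m_1-m_2$.
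\end{enumerate}
For each $i$ we do the following.
\begin{enumerate}
\item Use (a) to define a parameter $\alpha_i=1/\phi_i$.
\item Use (b) with $m_1=\phi_i$ and $k$ large, so that some outcome has weight exactly $\phi_i$.
\item Write $B_i$ as a sum of signed monomials with the positive terms first. All partial sums are then positive on $\Omega$. Suppose that $\omega$ holds a partial sum, omitting $\omega$ at the first term. To add a monomial $m$, use the two steps $\omega'=k-\omega-m$ and $\omega''=k-\omega'$. To subtract it, use $\omega'=k-\omega$ and $\omega''=k-\omega'-m$. In both cases take $k$ so large that $\omega'>0$ on $\Omega$. Call the last parameter $\beta_i$. At exact fit, $\beta_i=B_i(\phi)$.
\end{enumerate}
All classes have at most three outcomes. Put any tree on each class. Write $D_0$ for the relative entropy of the core, and $\nu=x-y(\theta)$ for its vector of residuals.

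\begin{lemma}\label{lem:core}
There is $\delta_0>0$ with the following property. For $|s-s^0|\le\delta_0$, the pair $(\nu,\phi)$ gives smooth coordinates on a set of positive core states with counts $s$, and these coordinates range over a neighborhood of $\mathcal C=\{|\nu|\le\delta_0\}\times\Omega$. The state depends smoothly on $(s,\nu,\phi)$. Uniformly in $s$ and on $\mathcal C$,
\begin{gather}
\phi_i\alpha_i=1+O(|\nu|+|s-s^0|),\qquad \beta_i=B_i(\phi)+O(|\nu|+|s-s^0|),\label{eq:graph}\\
D_0\asymp|\nu|^2,\qquad|\partial_\nu D_0|\gtrsim|\nu|,\qquad|\partial_\phi D_0|\lesssim|\nu|^2.\label{eq:morse}
\end{gather}
\end{lemma}
\begin{proof}
Given $(s,\nu,\phi)$, the equations $\SM y(\theta)=s-\SM\nu$ determine the added parameters one at a time, as smooth functions. Then $x=y(\theta)+\nu$. This inverts the map from states to $(s,\nu,\phi)$. The resulting state is positive on the compact set $\{s^0\}\times\{0\}\times\Omega$, and hence near it. Smoothness and the values at exact fit give \eqref{eq:graph}. Next,
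\[
D_0=\sum_jD(y_j+\nu_j\dv y_j)=\sum_j\nu_j^2\int_0^1\frac{1-u}{y_j+u\nu_j}\,du,
\]
and each integral is a smooth positive function of $(s,\nu,\phi)$. This gives the first and third estimates in \eqref{eq:morse}. It also gives $\nu\cdot\partial_\nu D_0=2D_0+O(|\nu|^3)$, which implies the second after decreasing $\delta_0$.
\end{proof}

\subsection{EM networks follow polynomial flows}
\textbf{Simulation Scheme:} Fix a polynomial vector field $v$ on $\RR^d$, a compact set $K\subset\RR^d_{>0}$, and a compact box $\Omega\subset\RR^d_{>0}$ with $K$ in its interior. The scheme has a fast version and a slow version, with the following constants.
\[
\begin{array}{l|ccccc|c}
 & N & M & \mu & \kappa & B_i(\phi) & \text{clock }\tau(t)\\ \hline
\text{fast} & \text{any integer}\ge2 & 2N+1 & 3/N & 5/4 & \mu-4\lambda v_i(\phi) & \lambda t^\gamma/\gamma,\ \ \gamma=\frac12-\frac1{2N}\\[2pt]
\text{slow} & 2 & 4 & 1 & 1 & \frac83\phi_i-4\lambda v_i(\phi) & \lambda\log t
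\end{array}
\]
Here $\lambda>0$ is any number small enough to make every $B_i$ positive on $\Omega$. Take the core for these polynomials. For each $i=1,\dots,d$ add a \textbf{module} as follows. We omit the index $i$ on all its species and on $\phi,\alpha,\beta,B,v$.
\begin{enumerate}
\item There is one new parameter $\eps$.
\item There are new outcomes $F$ (fuel), $Z$ (memory), $G,H$ (gates), and $P,Q,U$. The slow version has one more outcome $W$. Their weights are
\[
y_F=y_P=\eps,\qquad y_Z=\eps^N\phi,\qquad y_G=\mu\eps^M\phi\alpha,\qquad y_H=\eps^{2N+1}\phi\alpha\beta,\qquad y_Q=y_U=y_W=1.
\]
\item The classes and their trees are the paths
\[
\text{fast:}\quad F - G - Z - H - U,\quad P - Q;\qquad\qquad\text{slow:}\quad F - G - W,\quad Z - H - U,\quad P - Q.
\]
\item Each of these classes has nominal count $1/2$. We append these counts to $s^0$.
\end{enumerate}
The result is a tree network. Its classes have at most five outcomes in the fast version, and at most three in the slow version.

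We write concentrations in lower case. Let $\rho'$ be the ratio of the second neighbor of $G$, which is $Z$ in the fast version and $W$ in the slow version. Let $\chi=1$ in the fast version and $\chi=0$ in the slow version. On every edge of a module one weight divides the other, so \eqref{eq:ode} and Note~\ref{note:flux} give
\begin{equation}\label{eq:module}
\begin{aligned}
\dot g&=y_G(\rho_F+\rho')-2g, & \dot f&=g-y_G\rho_F,\\
\dot h&=y_H(\rho_Z+\rho_U)-2h, & \dot z&=\chi(g-y_G\rho_Z)+h-y_H\rho_Z,\\
\dot p&=\eps q-p, & \dot\eps&=f+p-2\eps+N(z-y_Z)+M(g-y_G)+(2N+1)(h-y_H).
\end{aligned}
\end{equation}
The concentrations $q,u,w$ are determined by the counts. The module acts on the core by adding
\begin{equation}\label{eq:force}
(z-y_Z)+(g-y_G)+(h-y_H)\ \text{ to }\dot\phi,\qquad (g-y_G)+(h-y_H)\ \text{ to }\dot\alpha,\qquad h-y_H\ \text{ to }\dot\beta .
\end{equation}
The purpose of $P$ is to hold $\rho_F$ near $3/2$. Since $\rho_Z$ will be near $1$ and $\rho_U$ near $1/2$, mass then runs downhill through both gates.

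To make this precise, put
\[
r=t^{-1/(M-1)},\qquad\eta=r+\delta,\qquad e_i=\tfrac23f_i,\qquad\zeta_i=z_i/e_i^N,\qquad V=D_0+\sum_ie_i^ND(\zeta_i\dv\phi_i).
\]
The constant $\delta\ge0$ is a tolerance for the data. In both versions
\begin{equation}\label{eq:const}
\dot r=-\frac{r^M}{M-1},\qquad\dot\tau=\lambda r^{N+1},\qquad M\ge N+2,\qquad\Big(1-\frac23\kappa\Big)\mu=\frac1{M-1}.
\end{equation}
Call a state \textbf{admissible} at time $t$ if $|s-s^0|\le\delta$, its core lies in the coordinate domain $\mathcal C$, $\zeta\in K$, and the following hold in every module:
\begin{align}
&|e/r-1|\le\eta^{1/4},\tag{A1}\\
&|\eps-e|\le r\eta^{3/4},\qquad|p-e/2|\le r\eta^{3/4},\tag{A2}\\
&|g-\kappa\mu e^M|\le r^M\eta^{1/3},\qquad|h-\tfrac34e^{2N+1}B(\zeta)|\le r^{2N+1}\eta^{1/3},\tag{A3}\\
&V\le r^N\eta.\tag{A4}
\end{align}
For large $t$, each $\zeta\in K$ gives a \textbf{central state}. This is the state with $s=s^0$ for which all the left sides vanish, so that $e=\eps=r$, $\nu=0$ and $\phi=\zeta$. It is positive and depends continuously on $\zeta$.

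\begin{lemma}\label{lem:track}
Let $t_0$ be sufficiently large and $\delta$ sufficiently small. Suppose a solution is admissible at time $t_0$, with strict inequalities in (A1)--(A4). Then it remains admissible for as long as $\zeta\in K$, and during this time
\begin{equation}\label{eq:track}
|\nu|\lesssim r^{N/2}\eta^{1/2},\qquad|\phi-\zeta|\lesssim\eta^{1/2},\qquad\Big|\frac{d\zeta}{d\tau}-v(\zeta)\Big|\lesssim\eta^{1/4}.
\end{equation}
The implied constants do not depend on $t_0$, on $\delta$, or on the solution.
\end{lemma}
\begin{proof}
Throughout, $\eta$ is small, $r\le\eta$, and the state is admissible.

\emph{Step 1: weights and ratios.} By (A1) we have $e\asymp r$. On the box $\Omega$, \eqref{eq:morse} therefore gives
\begin{equation}\label{eq:V}
V\asymp|\nu|^2+r^N|\phi-\zeta|^2.
\end{equation}
With (A4) this proves the first two bounds in \eqref{eq:track}. In particular the core stays away from the boundary of $\mathcal C$. By (A2) and (A3), the concentrations $\eps,f,p,z,g,h$ are positive and $O(r)$. Hence $q,u,w$ are $\frac12+O(\eta)$. Using $\eps/e=1+O(\eta^{3/4})$ and \eqref{eq:graph}, we get
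\begin{equation}\label{eq:ratios}
\begin{gathered}
\rho_F=\tfrac32+O(\eta^{1/2}),\qquad\rho_Z=1+O(\eta^{1/2}),\qquad\rho_U,\rho_W=\tfrac12+O(\eta),\\
y_G=\mu e^M+O(r^M\eta^{1/2}),\qquad y_H=e^{2N+1}B(\zeta)+O(r^{2N+1}\eta^{1/2}).
\end{gathered}
\end{equation}
In both versions $\rho_F+\rho'=2\kappa+O(\eta^{1/2})$.

\emph{Step 2: fuel and memory.} Insert (A3) and \eqref{eq:ratios} into \eqref{eq:module}, and use \eqref{eq:const}. This gives
\begin{align}
\dot e&=\tfrac23\big(\kappa-\tfrac32\big)\mu e^M+O(r^M\eta^{1/3})=-\frac{e^M}{M-1}+O(r^M\eta^{1/3}),\label{eq:e}\\
\dot z&=\tfrac14e^{2N+1}\big(\chi\mu-B(\zeta)\big)+O(r^{2N+1}\eta^{1/3}).\notag
\end{align}
Now $\dot\zeta=\dot z/e^N-N\zeta\dot e/e$. In the fast version the last term is $O(r^{2N})=O(r^{N+1}\eta)$, and $\frac14(\mu-B)=\lambda v$. In the slow version $-N\zeta\dot e/e=\frac23e^3\zeta+O(r^3\eta^{1/3})$, and $\frac23\zeta-\frac14B(\zeta)=\lambda v(\zeta)$. So in both cases
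\begin{equation}\label{eq:zeta}
\dot\zeta_i=\lambda e_i^{N+1}v_i(\zeta)+O(r^{N+1}\eta^{1/3}).
\end{equation}
With (A1) and \eqref{eq:const}, this is the third bound in \eqref{eq:track}.

It remains to show that (A1)--(A4) persist. At the first time when one of them becomes an equality, its left side must have derivative at least that of its right side. We show that the derivative is strictly smaller. Each right side has the form $R=r^k\eta^l$, and so satisfies $|\dot R|\lesssim r^{M-1}R$.

\emph{Step 3: (A1).} Put $\xi=e/r$. By \eqref{eq:e},
\[
\dot\xi=\frac{r^{M-1}}{M-1}\big(\xi-\xi^M+O(\eta^{1/3})\big).
\]
When $|\xi-1|=\eta^{1/4}$, this gives $\frac d{dt}|\xi-1|=-r^{M-1}(\eta^{1/4}+O(\eta^{1/3}))$. On the other hand $\frac d{dt}\eta^{1/4}\ge-\frac14r^{M-1}\eta^{1/4}$, which is larger.

\emph{Step 4: (A2).} Put $\sigma=\eps-e$ and $\pi=p-e/2$. The last three terms of $\dot\eps$ are $O(r^2)$ because $N\ge2$, and $\dot e=O(r^2)$ as well. Hence
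\[
\dot\sigma=\pi-2\sigma+O(r\eta),\qquad\dot\pi=\tfrac12\sigma-\pi+O(r\eta).
\]
Let $R=r\eta^{3/4}$. If either $|\sigma|$ or $|\pi|$ equals $R$, while the other is at most $R$, then its derivative is at most $-\frac12R+O(r\eta)<\dot R$.

\emph{Step 5: (A3).} Put $\tilde g=g-\kappa\mu e^M$ and $\tilde h=h-\frac34e^{2N+1}B(\zeta)$. By \eqref{eq:module}, \eqref{eq:ratios}, \eqref{eq:e} and \eqref{eq:zeta},
\[
\dot{\tilde g}=-2\tilde g+O(r^M\eta^{1/2}),\qquad\dot{\tilde h}=-2\tilde h+O(r^{2N+1}\eta^{1/2}).
\]
When $|\tilde g|$ or $|\tilde h|$ equals its bound $R$, its derivative is therefore at most $-R<\dot R$.

\emph{Step 6: (A4).} Regard $V$ as a function of the core coordinates $(\nu,\phi)$, with $e$ and $\zeta$ as parameters. Observe that
\[
-\phi_i\frac{\partial}{\partial\phi_i}\,e_i^ND(\zeta_i\dv\phi_i)=z_i-e_i^N\phi_i .
\]
This differs from the term $z-y_Z$ in \eqref{eq:force} by $O(r^N\eta^{3/4})$. The other terms in \eqref{eq:force} are $O(r^{N+2})$. So by Note~\ref{note:grad} the velocity of the core is
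\[
-\Lambda\nabla V+O(r^N\eta^{3/4}),
\]
where $\Lambda$ is the matrix for the core alone. It is uniformly positive definite by compactness.

By \eqref{eq:morse}, we have $|\nu|\lesssim|\partial_\nu V|$ and $r^N|\phi-\zeta|\lesssim|\partial_\phi V|+|\nu|^2$. Together with \eqref{eq:V}, these give
\[
|\nabla V|^2\gtrsim|\nu|^2+r^{2N}|\phi-\zeta|^2\gtrsim r^NV.
\]
The motion of $e$ contributes $O(r^{M-1}V)$ to $\dot V$. The motion of $\zeta$ contributes $\sum_ie_i^N\log(\zeta_i/\phi_i)\dot\zeta_i=O(r^{2N+1}\eta^{1/2})$. Both are $O(r^{2N}\eta^{3/2})$. Thus, for positive constants $C_1,\dots,C_5$,
\[
\dot V\le-C_1|\nabla V|^2+C_2\,r^N\eta^{3/4}|\nabla V|+C_3\,r^{2N}\eta^{3/2}\le-C_4\,r^NV+C_5\,r^{2N}\eta^{3/2}.
\]
When $V$ equals $R=r^N\eta$, this is at most $-\frac12C_4r^{2N}\eta$. Since $|\dot R|\lesssim r^{2N}\eta^2$, we get $\dot V<\dot R$.

So none of the inequalities can become an equality. Admissible states are bounded, so the solution does not cease to exist while $\zeta\in K$.
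\end{proof}

We call $K$ a \textbf{trapping region} if it is the closure of a nonempty bounded open set with smooth boundary, and $v$ points strictly inward along that boundary. The requirement $K\subset\RR^d_{>0}$ can always be met by a translation.

\begin{theorem}\label{thm:main}
Let $v$ be a polynomial vector field with a trapping region $K\subset\RR^d_{>0}$, and take either version of the Simulation Scheme. For all sufficiently large $t_0$ and sufficiently small $\delta\ge0$ there is a nonempty set $\mathcal U$ of positive states with the properties below. It is open in the positive orthant if $\delta>0$, and open among states with counts $s^0$ if $\delta=0$. Every solution that lies in $\mathcal U$ at time $t_0$ satisfies the following for all $t\ge t_0$, with implied constants independent of $t_0$ and $\delta$.
\begin{enumerate}
\item The solution is bounded.
\item There is a smooth curve $\zeta$ in $K$ such that
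\[
|\phi-\zeta|\lesssim(\delta+t^{-1/(M-1)})^{1/2},\qquad\Big|\frac{d\zeta}{d\tau}-v(\zeta)\Big|\lesssim(\delta+t^{-1/(M-1)})^{1/4}.
\]
The clock $\tau$ is a constant multiple of $t^{1/2-1/(2N)}$ in the fast version, and of $\log t$ in the slow version.
\item For each $i$, the concentration of one of the $X$ species differs from $\phi_i$ by $o(1)$.
\item Let $D^*$ be the infimum of $D$ over all positive states with the same counts. Then $D-D^*\asymp t^{-1/(M-1)}$.
\end{enumerate}
Every interior point of $K$ occurs as $\zeta(t_0)$ for some state in $\mathcal U$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ consist of the states that are admissible at time $t_0$ with strict inequalities in (A1)--(A4), with $\zeta$ in the interior of $K$, and with $|s-s^0|<\delta$ if $\delta>0$. This set is open in the stated sense, and it contains the central states of all interior points of $K$.

On the boundary of $K$ the inward component of $v$ has a positive lower bound. By \eqref{eq:track}, for small $\eta$ the curve $\zeta$ also points strictly inward there, so it never leaves $K$. Lemma~\ref{lem:track} now applies for all $t\ge t_0$, and gives (1) and (2). Part (3) holds for the core outcome of weight $\phi_i$, because $\nu\to0$.

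For (4), consider any class $I$ of a module. It contains an outcome of weight $1$, so $Y_I\ge1$ for every value of the parameters. Also $s_I$ is close to $1/2$. Hence
\[
D(s_I\dv Y_I)-D(s_I\dv1)=Y_I-1-s_I\log Y_I\ge(1-s_I)(Y_I-1)\ge0.
\]
Let $D_1$ be the sum of $D(s_I\dv1)$ over these classes. By Note~\ref{note:split}, $D\ge D_1$ at every positive state with counts $s$. Along our solution the classes $\{P,Q\}$ give $D-D_1\gtrsim r$. In the other direction, $D_0=O(r^N)$. The outcomes $F,G,Z,H,P$ have weights $O(r)$ and bounded ratios, so they contribute $O(r)$ to $D$. Each of $Q,U,W$ has concentration $s_I+O(r)$, and so contributes $D(s_I\dv1)+O(r)$. Thus $D-D_1\asymp r\to0$, and $D_1=D^*$.
\end{proof}

When $\delta=0$ the errors in (2) tend to zero. By Gr\"onwall's inequality, on later and later windows of any fixed length in $\tau$, the distance from $\phi$ to a true orbit of $v$ then tends to zero. In the language of \cite{BH}, the estimate is an asymptotic pseudotrajectory of $v$.

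\begin{example}\label{ex:cycle}
For $d=2$, put $\omega=\phi-(3,3)$ and $v(\phi)=(1-|\omega|^2)\,\omega+(-\omega_2,\omega_1)$. The annulus $\frac12\le|\omega|\le2$ is a trapping region, and the flow has angular velocity $1$. Choose $\delta>0$ and $t_0$ so that both errors in Theorem~\ref{thm:main}(2) are at most $1/4$. Then the polar angle of $\zeta$ about $(3,3)$ grows at a rate between $1/2$ and $3/2$ per unit of $\tau$. The polar angle of $\phi$ differs from it by at most $\pi/6$, and $\phi$ stays at distance at least $1/4$ from $(3,3)$.
\end{example}

The equations are autonomous, so we may rename $t_0$ as time zero. Taking $N$ large in this example gives the following.

\begin{corollary}\label{cor:wind}
For every $\gamma<1/2$ there is a tree network with classes of size at most five, and a nonempty open set of positive initial conditions, such that every solution starting in this set has the following properties. It is bounded, and $D$ tends to its global infimum for the given counts. Two of its coordinates stay at distance at least $1/4$ from a fixed point of the plane, and wind around that point at least $t^\gamma$ times by time $t$, for all large $t$. With classes of size at most three, the same holds with a positive multiple of $\log t$ in place of $t^\gamma$.
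\end{corollary}
By Theorem~\ref{thm:speed}, the statement is false for $\gamma=1/2$, for every EM network.

\subsection{Three hidden values reproduce every orbit}
On the slow clock the errors decay exponentially in $\tau$. If $\lambda$ is small, they decay faster than nearby orbits of $v$ can separate. This lets us follow one prescribed orbit for all time, even a chaotic one. No trapping region is needed.

\begin{theorem}\label{thm:orbit}
Let $v$ be a polynomial vector field and let $K_0\subset\RR^d_{>0}$ be compact. There are a tree network with classes of size at most three, counts $s^0$, and $\lambda>0$ with the following property. For every solution $\psi:[0,\infty)\to K_0$ of $\psi'=v(\psi)$, the network has a bounded positive solution with counts $s^0$ along which $D\to D^*$ and
\[
\phi(t)-\psi(\lambda\log t)\to0\qquad\text{as }t\to\infty.
\]
\end{theorem}
\begin{proof}
We use Wa\.zewski's retract argument~\cite{Waz}. Let $K\subset\RR^d_{>0}$ be a compact neighborhood of $K_0$, and take the slow version with $\delta=0$. Let $L$ be a Lipschitz constant for $v$ on $\Omega$, and choose $\lambda$ so that also $\lambda L<1/24$. Put $\Delta(t)=\zeta(t)-\psi(\lambda\log t)$, and consider the tube $|\Delta|\le t^{-1/24}$. For large $t$, being in the tube puts $\zeta$ in the interior of $K$.

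Start at a large time $t_0$ from the central state with $\Delta(t_0)=\Delta_0$, where $\Delta_0$ ranges over the closed ball of radius $t_0^{-1/24}$. Since $\eta=t^{-1/3}$, Lemma~\ref{lem:track} shows that inside the tube
\[
|\dot\Delta|\le t^{-1}\big(\lambda L|\Delta|+Ct^{-1/12}\big).
\]
On the boundary of the tube, for $t\ge t_0$ and $t_0$ large, it follows that
\[
\frac d{dt}\big(|\Delta|-t^{-1/24}\big)\ge t^{-1}\Big(\big(\tfrac1{24}-\lambda L\big)t^{-1/24}-Ct^{-1/12}\Big)>0.
\]
So a solution that reaches the boundary crosses it transversally.

Suppose that all these solutions reach the boundary. By transversality the exit time $T$ depends continuously on $\Delta_0$, and $T=t_0$ when $\Delta_0$ is on the bounding sphere. Then $\Delta_0\mapsto t_0^{-1/24}\Delta(T)/|\Delta(T)|$ retracts the ball onto its bounding sphere, which is impossible. Hence some solution stays in the tube forever. It is always admissible, so it is bounded, and $\phi-\zeta\to0$ by \eqref{eq:track}. The proof of Theorem~\ref{thm:main}(4) shows that $D\to D^*$.
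\end{proof}

\subsection{Two hidden values force convergence}
A gate can hold back a species only if there is no way around the gate. A connected graph on at most two vertices is complete, so the next theorem shows that the number three in Corollary~\ref{cor:wind} and Theorem~\ref{thm:orbit} cannot be lowered.

\begin{theorem}\label{thm:conv}
In a complete network, every bounded positive solution has finite length, and hence converges. In particular this holds in every tree network with classes of size at most two.
\end{theorem}
\begin{proof}
Implied constants may depend on the solution. We use Note~\ref{note:split}, and write $E=D(x\dv\hat x)$. Since $\ell\le D$ is bounded, each $Y_I$ is bounded away from zero. We show that $\Pi$ controls both $E$ and the gradient of $\ell$.

Since $\theta$ is bounded, the numbers $w_b$ of Note~\ref{note:flux} are bounded away from zero. Every pair in a class is an edge, so \eqref{eq:diss} gives
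\begin{equation}\label{eq:E}
\Pi\gtrsim\sum_I\sum_{\substack{j,k\in I\\ j<k}}(x_jy_k-x_ky_j)\log\frac{\rho_j}{\rho_k}=\sum_IY_I\sum_{j\in I}(x_j-\hat x_j)\log\frac{x_j}{\hat x_j}\gtrsim E.
\end{equation}
The last step holds because $\sum_j(x_j-\hat x_j)\log(x_j/\hat x_j)=D(x\dv\hat x)+D(\hat x\dv x)$, class by class.

Next put $\Gamma_i=-\theta_i\,\partial\ell/\partial\theta_i=\sum_ja_{ij}(\hat x_j-y_j)$. If $a_{ij}>0$ then $y_j,\hat x_j\lesssim\theta_i$, so $|\Gamma_i|\lesssim\theta_i$. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma_i^2/\theta_i\lesssim\Pi.
\end{equation}
If $|\dot\theta_i|\ge|\Gamma_i|/2$, this follows from \eqref{eq:diss}. Otherwise, since $\Gamma_i=\dot\theta_i-\sum_ja_{ij}(x_j-\hat x_j)$, there is $j$ with $a_{ij}>0$ and $|x_j-\hat x_j|\gtrsim|\Gamma_i|$. Then
\[
E\ge\big(\sqrt{x_j}-\sqrt{\hat x_j}\big)^2\ge\frac{|x_j-\hat x_j|^2}{4\hat x_j+2|x_j-\hat x_j|}\gtrsim\frac{\Gamma_i^2}{\theta_i}.
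\]
In the last step we used that the fraction is increasing in $|x_j-\hat x_j|$. With \eqref{eq:E}, this proves \eqref{eq:Gamma}.

Let $D_\infty=\lim D$. Since $\Pi$ is integrable, there are times $t_k\to\infty$ with $\Pi(t_k)\to0$ and $\theta(t_k)\to\theta^*$. By \eqref{eq:E}, $\ell(\theta^*)=D_\infty$. The function $\tilde\ell(u)=\ell(u_1^2,\dots,u_m^2)$ is real analytic near $u^*=\sqrt{\theta^*}$, even if some coordinates of $\theta^*$ vanish. At $u=\sqrt\theta$ we have $|\nabla\tilde\ell|^2=4\sum_i\Gamma_i^2/\theta_i$. The \L ojasiewicz inequality~\cite{Loj} for analytic functions gives $\vartheta\in[\frac12,1)$ with $|\tilde\ell(u)-\tilde\ell(u^*)|^\vartheta\lesssim|\nabla\tilde\ell(u)|$ near $u^*$. Since $E$ is bounded, \eqref{eq:E} and \eqref{eq:Gamma} show that while $\theta$ is near $\theta^*$,
\[
(D-D_\infty)^\vartheta\le|\ell-D_\infty|^\vartheta+E^\vartheta\lesssim\sqrt\Pi.
\]
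If $D=D_\infty$ at a finite time, the solution is stationary. Otherwise, by Theorem~\ref{thm:speed},
\[
|(\dot x,\dot\theta)|\lesssim\sqrt\Pi\lesssim-\frac d{dt}(D-D_\infty)^{1-\vartheta}
\]
while $\theta$ is near $\theta^*$. After time $t_k$, the length traveled in this neighborhood is thus at most a constant times $(D(t_k)-D_\infty)^{1-\vartheta}$. For large $k$ this is too short to leave the neighborhood, so the total length is finite.
\end{proof}

\begin{note}\label{note:unbounded}
Boundedness cannot be dropped. Take one class with weights $y_1=1$, $y_2=\theta_2$ and count $1/2$, and a second class with the single weight $\theta_1\theta_2$ and count $1$. A steady state would satisfy $\theta_1\theta_2=1$, $x_2=\theta_2$ and $\theta_2x_1=x_2$. These force $x_1=1>1/2$. So there is no steady state, and by Theorem~\ref{thm:conv} every positive solution is unbounded.
\end{note}

\section{Related work}
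The EM network and its Lyapunov function are due to \cite{VBG}, which builds on Gopalkrishnan's scheme for complete data~\cite{Gop}. Henriksson, Am\'endola, Rodriguez and Yu~\cite{HARY} observed that a lattice basis in \cite{Gop} does not exclude boundary steady states, and proved global stability when a Markov basis is used. That remedy does not apply here. The edges of our trees already form a Markov basis, and with $\theta$ held fixed each class relaxes as an irreducible Markov chain. More generally, every positive solution of a detailed balanced system converges to a positive equilibrium; see Craciun~\cite{Cra} and the recent proof of Lv, Ni, Wang and He~\cite{Lv}. Each half of an EM network is well behaved, and the motion we find comes from coupling them.

Singh, Wiuf, Behera and Gopalkrishnan~\cite{SWBG} gave a related network for hidden Markov models. They observed numerically that it can stop at a boundary point which is not a fixed point of the Baum--Welch algorithm, and asked how the graph of interconversions affects the dynamics. Theorems~\ref{thm:main} and~\ref{thm:conv} show that for the EM network this graph can decide whether a limit exists at all. We make no claim about their network.

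It is classical that a decreasing objective does not force convergence. Boyles~\cite{Boyles} gave a generalized EM sequence that approaches a circle. Smooth non-analytic potentials give nonconvergent gradient flows~\cite{AMA}, and Anagnostides, Panageas, Patris and Sandholm~\cite{APPS} have recently used a specially designed smooth potential to show that follow-the-regularized-leader need not converge. If the metric may be chosen freely, any system with a strict Lyapunov function is a gradient flow away from its equilibria~\cite{BCF}. Our setting has no such freedom. The objective is a relative entropy with monomial weights, the metric is fixed by the scheme, and the equations are polynomial. For tame objectives the known results point toward convergence: Chen, Fan and So~\cite{CFS} prove it for bounded mirror flows, including entropic ones, when the objective is definable in an o-minimal structure. The substitution $\theta=u^2$ in Theorem~\ref{thm:conv} is the one used in that setting, and the last step of the proof is \L ojasiewicz's argument.

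Which polynomial equations a freely designed reaction network can realize has long been understood~\cite{HT}. The point of Theorem~\ref{thm:main} is that arbitrary dynamics occur inside one fixed inference scheme, under a strict Lyapunov function, and at a speed whose exponent we can determine. Three ingredients have precedents. Encoding arithmetic by constraints on few variables is familiar from Mn\"ev's universality theorem~\cite{Mnev}. Theorem~\ref{thm:speed} is a Cauchy--Schwarz estimate of the kind used for thermodynamic speed limits~\cite{YI}. The idea of unlimited activity on a finite budget, achieved by slowing down, goes back to Dyson~\cite{Dyson}.

\section{Discussion}
\subsection{Rate of convergence}
Section~5.1 of \cite{VBG} expresses the hope that the E-projection, M-projection and EM systems all converge exponentially fast. For the EM system this fails even for the value of $D$. In the fast version, Theorem~\ref{thm:main}(4) gives $D-D^*\asymp t^{-1/(2N)}$ on an open set, with classes of size five for every $N$. We leave two questions open. Can a power-law clock be achieved with three or four hidden values? Can the fast version, like the slow one, reproduce every single orbit with vanishing error?

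\subsection{What a cell would see}
In our networks the predicted counts $\SM y(\theta)$ converge, and the likelihood tends to its supremum. What keeps moving is the explanation of the data, meaning both the parameters and the inferred hidden counts. It moves along a family of equally good explanations, and its velocity tends to zero. A cell that monitored the quality of its fit would conclude that inference had finished, while a cell that acted on $\phi$ would keep changing its decision. By Corollary~\ref{cor:wind}, small changes to the data do not remove this behavior. For hidden-variable models Theorem~\ref{thm:conv} offers a remedy among bounded solutions, which is to let every pair of indistinguishable outcomes interconvert directly.

\subsection{Scope of the construction}
Our models are unnormalized, as the scheme permits, so that minimizing $D$ maximizes a Poisson likelihood. We have not treated the further requirement that the all-ones vector lie in the row space of $A$. The finite budget that we spend is the relative entropy $D$. It is not the physical free energy of a molecular implementation, since the reactions that make and destroy $\theta$ species keep running even at a steady state. Finally, our results concern deterministic kinetics. In a finite volume they can describe the network only until the gate species fall to a few molecules.

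\end{document}
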